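# The Approximation Threshold of the Maximum Constraint Satisfaction Problem over the Point Algebra

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Max-PA, in which we assign numbers to variables so as to maximize the total weight of satisfied constraints of the forms $(x<y)$, $(x\le y)$, $(x\ne y)$ and $(x=y)$. Iwata and Yoshida gave a 0.4586-approximation algorithm, and the best known hardness is the factor $1/2$ inherited from Maximum Acyclic Subgraph. We ask whether ties make the problem strictly harder than ordering.

We show that they do, assuming the unique games conjecture. We identify the approximation threshold of Max-PA with an extremal constant of Gaussian partitions, and we show that it lies between 0.468 and 0.475. For small $\epsilon$, the best value achievable on $(1-\epsilon)$-satisfiable instances is $\frac12-\Theta(\epsilon\log\frac1\epsilon)$.

The hardness results follow from a theorem about all finite temporal constraint languages. Under the same conjecture, the optimal ratio is achieved, up to any $\epsilon>0$, by a semidefinite relaxation that coordinates only which variables are tied and does not coordinate their order at all.

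**1998 ACM Subject Classification** F.2.2 Nonnumerical Algorithms and Problems

**Keywords and phrases** Point Algebra, Temporal Constraints, Approximation Algorithms, Unique Games Conjecture

## 1 Introduction

In a temporal constraint satisfaction problem (Temporal CSP), variables represent points in time, and each constraint depends only on the relative order of its variables. Several variables may receive the same value. The basic example is the point algebra of Vilain and Kautz [21], whose constraints are $(x<y)$, $(x\le y)$, $(x\ne y)$ and $(x=y)$. Its maximization version, Max-PA, contains both Maximum Acyclic Subgraph and Correlation Clustering.

Iwata and Yoshida [10] gave a 0.4586-approximation algorithm for Max-PA. It clusters the variables by semidefinite programming (SDP) and orders the clusters at random, so it never reads the direction of a constraint $(x<y)$. On the other side, Maximum Acyclic Subgraph is hard to approximate beyond $1/2$ under the unique games conjecture (UGC) [8, 11]. To our knowledge, neither bound for Max-PA has been improved. It is natural to ask whether a better algorithm, perhaps one that uses the directions, can reach $1/2$, or whether ties make ordering strictly harder. We answer this question. Throughout, instances are weighted and algorithms are randomized.

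First, we characterize the approximation threshold of Max-PA. For a finite measurable partition of some $\mathbb R^d$, let $K(\rho)$ be the probability that two $\rho$-correlated standard Gaussian vectors lie in the same part. Let $\mathcal K$ be the convex hull of these functions on $[0,1]$, and define

$$\alpha_{\rm PA}=\sup_{K\in\mathcal K}\ \min\left\{\frac{1-K(0)}2,\ \inf_{0<\rho\le1}\frac{K(\rho)}{\rho}\right\}.\tag{1}$$

We show that every ratio below $\alpha_{\rm PA}$ is achieved by clustering and then ordering at random, and that every ratio above it is NP-hard to achieve assuming the UGC. By evaluating a few one-dimensional Gaussian integrals, we obtain

$$0.468<\alpha_{\rm PA}<0.475 .$$

Thus we improve both the algorithm and the hardness. We do not obtain a closed form for $\alpha_{\rm PA}$.

Next, we show that the loss caused by ties persists on nearly satisfiable instances. For small $\epsilon$, given a $(1-\epsilon)$-satisfiable instance, we can satisfy a fraction $\frac12-2\epsilon\ln\frac1\epsilon$ of the weight. Satisfying more than $\frac12-\frac1{25}\epsilon\ln\frac1\epsilon$ is NP-hard assuming the UGC. We also show, under the UGC, that a fragment of the point algebra has threshold below $1/2$ exactly when it contains both $(<)$ and $(=)$.

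Finally, we consider arbitrary finite temporal languages. We use an SDP with one unit vector per variable, whose inner products represent probabilities of ties. Different constraints must agree on these probabilities and on nothing else. For example, the SDP regards $(x<y)$ and $(y<x)$ as simultaneously satisfiable. Nevertheless, it gives the optimal approximation ratio for every such language, assuming the UGC. This extends the theorem that every Ordering CSP is approximation resistant [7]. It also gives new explicit thresholds, such as $5/24$ for the constraint $(x<y\le z)$.

The idea of the hardness proof is as follows. We realize a local distribution over orders with ties inside a large ordered set, at a random scale. The order is preserved with high probability, but all pairwise correlations are determined by the tie probabilities, up to a small error in operator norm. A function without influential coordinates sees only these correlations. Hence it can be converted into a rounding procedure for the SDP above.

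### 1.1 Related Works

The complexity of Temporal CSPs is classified for satisfiability [2] and for exact optimization [1]. The parameterized complexity of minimization over the point algebra is classified in [17]. Makarychev [14] gave algorithms for satisfiable and nearly satisfiable Ordering CSPs, in which ties are forbidden.

The closest hardness results are those of Raghavendra [18] for finite domains and of Guruswami et al. [7, 8] for Ordering CSPs. Neither covers Max-PA. Restricting to boundedly many values can lose almost half of the optimum [8], and breaking ties destroys equality constraints. We borrow from both. The conversion of low-influence functions into rounding procedures is from [18]. Multi-scale constructions go back to [4, 7, 8], and coarsening and influences of intervals are from [7, 8]. Our additions are an embedding that retains exactly the tie probabilities, and its Gaussian simulation (Lemmas 4 and 5).

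For Correlation Clustering, boundedly many clusters suffice, so [18] applies. García-Soriano and Miyauchi [6] used this to place its threshold in $[0.7818,0.802]$ under the UGC. Our numerical bounds use the same two tools as theirs: the Hermite expansion of the rounding of Frieze and Jerrum [5], and Borell's inequality [3] applied to each cluster (see also [12]). Finding exactly optimal Gaussian partitions into many parts is delicate; see Lu [13].

A proof of the UGC has been announced in [16]. We keep the conjecture as an explicit assumption.

### 1.2 Organization

Section 2 defines the relaxation and its rounding procedures. Section 3 proves the general hardness theorem. We apply it to Max-PA in Section 4 and to other temporal languages in Section 5.

## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$, and $\Delta_q\subseteq\mathbb R^q$ for the set of distributions on $[q]$. For a matrix, $\|\cdot\|$ is the operator norm. The standard Gaussian density and distribution function are $\varphi$ and $\Phi$, and $\bar\Phi=1-\Phi$.

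A *payoff* is a function $P:\mathbb R^k\to[0,1]\cap\mathbb Q$ that depends only on the signs of the differences $x_i-x_j$. A *temporal language* $\Gamma$ is a finite nonempty set of nonzero payoffs. By adding dummy arguments, we assume that they have a common arity $k\ge2$.

**Max-CSP($\Gamma$)**
**Input:** A set $V$ of variables, and constraints $e=(P_e,v_1,\dots,v_k)$ with $P_e\in\Gamma$ and distinct $v_i\in V$. The constraints have weights $w_e\ge0$ that sum to 1.
**Output:** An assignment $f:V\to\mathbb R$ maximizing $\sum_e w_eP_e(f(v_1),\dots,f(v_k))$.

We denote the optimum by OPT. Max-PA is the case $\Gamma=\{<,\le,\ne,=\}$. We say that a problem has *threshold* $\alpha$ if, for every $\epsilon>0$, a polynomial-time algorithm achieves expected value at least $(\alpha-\epsilon)\mathrm{OPT}$, and $(\alpha+\epsilon)$-approximation is NP-hard assuming the UGC.

A *unique game* is a distribution on edges $(u,w)\in U\times W$, with a permutation $\sigma_{uw}$ of $[R]$ on each edge. A labeling $\psi:U\cup W\to[R]$ satisfies the edge if $\psi(u)=\sigma_{uw}(\psi(w))$. The UGC states that for every $\eta>0$ there is $R$ such that it is NP-hard to distinguish games of value at least $1-\eta$ from games of value at most $\eta$.

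**The relaxation.** For a distribution $\mu$ on $[k]^k$, let $P(\mu)=\mathbb E_{\pi\sim\mu}P(\pi)$ and $\Sigma^\mu_{ij}=\Pr_{\pi\sim\mu}[\pi_i=\pi_j]$. The matrix $\Sigma^\mu$ is positive semidefinite with unit diagonal. We use the following SDP.

$$\begin{aligned}\text{maximize}\quad&\sum_e w_eP_e(\mu_e),\\ \text{subject to}\quad&\mu_e\text{ is a distribution on }[k]^k&&(\forall e),\\ &\|z_v\|=1&&(\forall v\in V),\\&\langle z_{v_i},z_{v_j}\rangle=\Sigma^{\mu_e}_{ij}&&(\forall e=(P_e,v_1,\dots,v_k),\ \forall i,j).\end{aligned}\tag{2}$$

This is a relaxation. Given an assignment, use orthonormal vectors for distinct values, and concentrate $\mu_e$ on the tuple of ranks in $e$.

A *profile* $\lambda$ is a Borel probability measure on the compact set of pairs $(P,\mu)$ with $P\in\Gamma$. We put $c(\lambda)=\mathbb E_\lambda P(\mu)$. A solution of (2) gives the profile that chooses $(P_e,\mu_e)$ with probability $w_e$, and its objective value is $c(\lambda)$.

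**Rounding.** We turn a label $a\in[q]$ into a value as follows. If $a$ is even, the value is $a$. If $a$ is odd, the value is a fresh uniform number in $(a,a+1)$. Thus variables with a common even label are tied, and variables with a common odd label are ordered randomly. For $p_1,\dots,p_k\in\Delta_q$, let $\hat P(p_1,\dots,p_k)$ be the expected payoff when the labels are drawn independently from the $p_i$. We have $|\hat P(p)-\hat P(p')|\le\sum_i\|p_i-p_i'\|_1$.

A *rounding function* is a measurable map $F:\mathbb R^d\to\Delta_q$, for any $d$ and $q$. We define

$$\mathrm{val}_F(\lambda)=\mathop{\mathbb E}_{(P,\mu)\sim\lambda}\mathbb E\,\hat P(F(G_1),\dots,F(G_k)),\qquad s(\lambda)=\sup_F\mathrm{val}_F(\lambda),$$

where $G_1,\dots,G_k\in\mathbb R^d$ are centered and jointly Gaussian with $\mathbb E\,G_iG_j^\top=\Sigma^\mu_{ij}I$.

To round a solution of (2), draw a standard Gaussian matrix $\mathbf G$ with $d$ rows, and draw the label of each $v$ independently from $F(\mathbf Gz_v)$. The expected objective value is $\mathrm{val}_F(\lambda)$.

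Replacing $F$ by $F'$ changes $\mathrm{val}_F(\lambda)$ by at most $k\,\mathbb E\|F(G_1)-F'(G_1)\|_1$, uniformly in $\lambda$. So in algorithms we may use rational step functions, with arbitrarily small loss. Approximating $F$ by continuous functions instead shows that $\mathrm{val}_F$ is weakly continuous in $\lambda$.

## 3 Hardness from Tie Probabilities

This section proves the following theorem. Note that $s(\lambda)$ depends on the distributions $\mu$ only through their tie probabilities.

▶ **Theorem 1.** *Let $\Gamma$ be a temporal language, $\lambda$ a profile, and $\epsilon>0$. Assuming the UGC, it is NP-hard to distinguish instances of Max-CSP($\Gamma$) with $\mathrm{OPT}\ge c(\lambda)-\epsilon$ from those with $\mathrm{OPT}\le s(\lambda)+\epsilon$.*

We first recall two analytic tools. We then construct the embedding, analyze low-influence functions on it, and give the reduction.

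### 3.1 Analytic Tools

Let $\Omega$ be a finite probability space. A function $g:\Omega^R\to\mathbb R$ has the orthogonal (Efron–Stein) decomposition $g=\sum_{A\subseteq[R]}g^A$. We write

$$\mathrm{Inf}^{\le D}_r(g)=\sum_{A\ni r,\ |A|\le D}\|g^A\|_2^2,\qquad T_{1-\gamma}g=\sum_A(1-\gamma)^{|A|}g^A .$$

Equivalently, $T_{1-\gamma}g(x)$ is the expectation of $g$ after each coordinate of $x$ is independently resampled with probability $\gamma$. The square root of $\mathrm{Inf}_r^{\le D}$ is a seminorm bounded by $\|\cdot\|_2$, and $\sum_r\mathrm{Inf}^{\le D}_r(g)\le D\|g\|_2^2$. A scalar or vector-valued function is *$(D,\tau)$-regular* if each of its components has $\mathrm{Inf}^{\le D}_r\le\tau$ for all $r$.

The first tool is Theorem 4.4 of [15], combined with the hypercontractive bound $p^{2/(1+\rho)}$ on the $\rho$-noise stability of a Gaussian set of measure $p$.

▶ **Lemma 2** ([15])**.** *For every $\Omega$ and $\gamma,\zeta\in(0,1)$, there are $D$ and $\tau>0$ such that every $(D,\tau)$-regular $g:\Omega^R\to[0,1]$ satisfies $\|T_{1-\gamma}g\|_2^2\le(\mathbb Eg)^{1+\gamma/2}+\zeta$.*

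The second tool is the multidimensional invariance principle.

▶ **Lemma 3** ([9, 15])**.** *For all $n,D$ and $\kappa,\epsilon>0$, there is $\tau>0$ with the following property. Let $\xi$ be a mean-zero random vector on a finite probability space whose atoms have mass at least $\kappa$. Let $\xi^1,\dots,\xi^R$ be independent copies of $\xi$, and let $Y^1,\dots,Y^R$ be independent centered Gaussian vectors with the same covariance. Let $Q$ be an $\mathbb R^n$-valued polynomial of degree at most $D$ that is affine in each of its $R$ vector arguments. Suppose that each component of $Q(\xi^1,\dots,\xi^R)$ is $(D,\tau)$-regular and has variance at most 1. Then, for every 1-Lipschitz $\Psi:\mathbb R^n\to\mathbb R$,*

$$|\mathbb E\,\Psi(Q(\xi^1,\dots,\xi^R))-\mathbb E\,\Psi(Q(Y^1,\dots,Y^R))|\le\epsilon .$$

The usual statement takes the entries of $\xi$ to be an orthonormal basis of the mean-zero functions. The version above follows by a linear substitution.

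### 3.2 Hiding the Order

In the next lemma, it is essential that the matrix $S$ depends neither on $\mu$ nor on $i,j$.

▶ **Lemma 4.** *For every $\delta\in(0,1)$, there are a finite set $\Omega\subset\mathbb R$ with the uniform measure, an orthonormal basis $\chi=(\chi_1,\dots,\chi_m)^\top$ of the mean-zero functions on $\Omega$, a diagonal matrix $S$ with entries in $[0,1]$, and $\kappa>0$ such that the following holds. For every distribution $\mu$ on $[k]^k$, there is a distribution $\mathcal D_\mu$ of $(x_1,\dots,x_k)\in\Omega^k$ satisfying:*

1. *each $x_i$ is uniform, and each point of $\Omega^k$ has probability at least $\kappa$;*
2. *$\mathbb E\,P(x_1,\dots,x_k)\ge P(\mu)-\delta$ for every payoff $P$;*
3. *$\left\|\mathbb E\,\chi(x_i)\chi(x_j)^\top-\big(S+\Sigma^\mu_{ij}(I-S)\big)\right\|\le\delta$ for all $i,j$.*

**Proof.** Let $L=\lceil4k/\delta\rceil$, and let $\Omega$ be the set of strings of $L$ digits in base $L$, read as integers with the most significant digit first. With probability $1/L$, we choose the $x_i$ independently and uniformly. Otherwise we use the following main branch. Draw $\pi\sim\mu$, a uniform position $\ell\in[L]$, and a uniform digit $a$, all independently.

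- The first $\ell-1$ digits are uniform and common to all $x_i$.
- The $\ell$-th digit of $x_i$ is $(a+\pi_i)\bmod L$.
- For each $b\in[k]$, we draw an independent uniform suffix, and append it to all $x_i$ with $\pi_i=b$.

Property 1 holds with $\kappa=|\Omega|^{-k}/L$. In the main branch, $(x_1,\dots,x_k)$ has the same order and ties as $\pi$ unless $a+k\ge L$. The total failure probability is at most $(k+1)/L\le\delta$, which gives Property 2.

For $t\in[L]$, let $\mathcal W_t$ be the space of functions that depend only on the first $t$ digits and have conditional mean zero given the first $t-1$ digits. These spaces decompose the mean-zero functions orthogonally. We choose $\chi$ to be a union of orthonormal bases of the $\mathcal W_t$, and we let $S$ act on $\mathcal W_t$ as the scalar $1-t/L$.

Property 3 is exact for $i=j$. For $i\ne j$, condition on the main branch and on $\pi$. If $\pi_i=\pi_j$, then $x_i=x_j$ and the matrix $\mathbb E\,\chi(x_i)\chi(x_j)^\top$ is $I$. Suppose that $\pi_i\ne\pi_j$, fix $\ell$, and take $f\in\mathcal W_t$ and $g\in\mathcal W_{t'}$.

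- If $t>\ell$, the $t$-th digit of $x_i$ is uniform given $x_j$ and the earlier digits of $x_i$. Hence $\mathbb Ef(x_i)g(x_j)=0$. The same holds if $t'>\ell$.
- If $t<\ell$, then $f(x_i)=f(x_j)$. Hence $\mathbb Ef(x_i)g(x_j)=\langle f,g\rangle$. The same holds if $t'<\ell$.

Thus the matrix is block diagonal. Its $t$-th block is $I$ when $\ell>t$ and is zero when $\ell<t$. When $\ell=t$, it has norm at most 1 by the Cauchy–Schwarz inequality. The average over $\ell$ is therefore within $1/L$ of $S$.

Averaging over $\pi$ gives a matrix within $1/L$ of $\Sigma^\mu_{ij}I+(1-\Sigma^\mu_{ij})S$. The independent branch multiplies this matrix by $1-1/L$. The total error is at most $2/L\le\delta$. ◀

### 3.3 Simulating Regular Functions

We write $(x_1,\dots,x_k)\sim\mathcal D_\mu^R$ when $x_i\in\Omega^R$ and the tuples $(x_1^r,\dots,x_k^r)$, $r\in[R]$, are independent samples from $\mathcal D_\mu$.

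▶ **Lemma 5.** *Fix $q$ and $\gamma,\epsilon\in(0,1)$, and apply Lemma 4 with a sufficiently small $\delta$. There are $D$ and $\tau>0$ such that, for every $R$, every profile $\lambda$, and every $(D,\tau)$-regular $g:\Omega^R\to\Delta_q$, the function $h=T_{1-\gamma}g$ satisfies*

$$\mathop{\mathbb E}_{(P,\mu)\sim\lambda}\ \mathop{\mathbb E}_{\mathcal D_\mu^R}\ \hat P(h(x_1),\dots,h(x_k))\le s(\lambda)+\epsilon .$$

**Proof.** Let $\Pi$ be the Euclidean projection onto $\Delta_q$, and put $\Psi_P(p_1,\dots,p_k)=\hat P(\Pi p_1,\dots,\Pi p_k)$. Then

$$|\Psi_P(p)-\Psi_P(p')|\le\sqrt q\sum_i\|p_i-p_i'\|_2.\tag{3}$$

We choose $D$ and then $\delta$ so that

$$k\sqrt q\,(1-\gamma)^D\le\epsilon/3,\qquad k\sqrt q\,\big(2D\sqrt{k\delta}\big)^{1/2}\le\epsilon/3 .$$

We fix $(P,\mu)$ and modify the arguments of $\Psi_P$ in three steps.

First, we replace $h$ by its part of degree at most $D$. This part equals $Q(\chi(x^1),\dots,\chi(x^R))$ for a polynomial

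$$Q(Y^1,\dots,Y^R)=\sum_{|A|\le D}M_A\bigotimes_{r\in A}Y^r,$$

whose coefficient matrices satisfy $\sum_A\|M_A\|_{\rm F}^2\le\mathbb E\|g\|_2^2\le1$. The discarded part has $L^2$ norm at most $(1-\gamma)^D$. By (3), the error is at most $\epsilon/3$.

Second, we replace each vector $(\chi(x_1^r),\dots,\chi(x_k^r))$ by a Gaussian vector $(Y_1^r,\dots,Y_k^r)$ with the same covariance matrix $C$. We apply Lemma 3 on the space $(\Omega^k,\mathcal D_\mu)$. The error is at most $\epsilon/3$ if $\tau$ is small enough in terms of $k,q,D,\kappa,\epsilon$. In particular, $\tau$ does not depend on $\mu$.

Third, we replace $Y_i^r$ by

$$Z_i^r=S^{1/2}H^r+(I-S)^{1/2}G_i^r .$$

Here $H=(H^r)_r$ is a standard Gaussian vector in $\mathbb R^{mR}$. The vectors $G_i=(G_i^r)_r$ are jointly Gaussian, are independent of $H$, and satisfy $\mathbb E\,G_iG_j^\top=\Sigma^\mu_{ij}I$. The covariance matrix $C_0$ of $(Z_1^r,\dots,Z_k^r)$ has blocks $S+\Sigma^\mu_{ij}(I-S)$, so $\|C-C_0\|\le k\delta$.

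Since $m$ grows as $\delta$ decreases, we need an error bound independent of $m$. Independently for each $r$, we couple the two Gaussian vectors by applying $C^{1/2}$ and $C_0^{1/2}$ to the same standard Gaussian vector. For positive semidefinite matrices, $\|C^{1/2}-C_0^{1/2}\|\le\|C-C_0\|^{1/2}$. Both $Y_i^r$ and $Z_i^r$ are standard Gaussian. Hence $B_i=\mathbb E\,Y_i^r(Z_i^r)^\top$ satisfies

$$\|B_i\|\le1,\qquad\|I-B_i\|=\big\|\mathbb E\,Y_i^r(Y_i^r-Z_i^r)^\top\big\|\le\sqrt{k\delta}.$$

By telescoping, $\|I-B_i^{\otimes|A|}\|\le D\sqrt{k\delta}$ for $|A|\le D$. Terms with different sets $A$ are orthogonal, and so

$$\mathbb E\|Q(Y_i)-Q(Z_i)\|_2^2=2\sum_A\operatorname{tr}\!\Big(M_A\big(I-B_i^{\otimes|A|}\big)M_A^\top\Big)\le2D\sqrt{k\delta}.$$

By (3), the third error is also at most $\epsilon/3$.

For each fixed $H$, the map

$$F_H(G)=\Pi\,Q\Big(\big(S^{1/2}H^r+(I-S)^{1/2}G^r\big)_{r\in[R]}\Big)$$

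is a rounding function that does not depend on $(P,\mu)$. After the three replacements, the average over $\lambda$ equals $\mathbb E_H\mathrm{val}_{F_H}(\lambda)\le s(\lambda)$. ◀

### 3.4 The Reduction

We need to coarsen an assignment without losing its ties. Let $\nu$ be a distribution on $\mathbb R$, and cut the line at the points $\min\{t:\nu((-\infty,t])\ge j/N\}$ for $1\le j<N$. The cut points and the remaining open intervals form the *$N$-partition* of $\nu$. We number its cells $I_1,I_2,\dots$ from left to right, and we add empty cells to obtain $2N$ cells. Each even cell contains at most one point, and each odd cell has mass at most $1/N$.

The following lemma is a variant of one in [8].

▶ **Lemma 6.** *Let $f:\Omega^R\to\mathbb R$. Let $\mathcal L(f)$ be the set of $r$ such that $\mathrm{Inf}_r^{\le D}(\mathbf 1[f\in I])\ge\tau/2$ for some interval $I$, possibly a single point. Then $|\mathcal L(f)|\le b(D,\tau)$, where $b(D,\tau)=32\lceil16/\tau\rceil^2D/\tau$.*

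**Proof.** Take the $N$-partition of the distribution of $f$, with $N=\lceil16/\tau\rceil$. For an interval $I$, let $I'$ be the union of the cells contained in $I$. The set $I\setminus I'$ lies in at most two odd cells, so

$$\|\mathbf 1[f\in I]-\mathbf 1[f\in I']\|_2^2\le2/N\le\tau/8 .$$

If $I$ witnesses $r\in\mathcal L(f)$, then $\mathrm{Inf}^{\le D}_r(\mathbf 1[f\in I'])\ge(\sqrt{\tau/2}-\sqrt{\tau/8})^2=\tau/8$. There are at most $(2N)^2$ choices of $I'$, and each has at most $8D/\tau$ such coordinates. ◀

**Proof of Theorem 1.** It suffices to prove the theorem for small $\epsilon$ with errors $O(\epsilon)$. We choose parameters in the following order.

- Put $\gamma=\epsilon/k$, choose $N$ with $k^2N^{-\gamma/2}\le\epsilon$, and put $q=2N$.
- Choose $\delta\le\epsilon$ as in Lemma 5. This fixes $\Omega$.
- Choose $D$ large and $\tau$ small enough for both Lemma 5 and Lemma 2, the latter with $\zeta=\epsilon/(k^2q)$.
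- Choose $\eta<\min\{\epsilon/k,\ \epsilon\tau/(2b(D,\tau))\}$.

Given a unique game with parameter $\eta$, we create the variable set $W\times\Omega^R$. The weight of a constraint is its probability in the following experiment.

1. Draw $u$ from the marginal of the edge distribution. Draw $w_1,\dots,w_k$ independently from the conditional distribution given $u$.
2. Draw $(P,\mu)\sim\lambda$ and $(x_1,\dots,x_k)\sim\mathcal D_\mu^R$.
3. Obtain each $y_i$ from $x_i$ by independently resampling each coordinate with probability $\gamma$.
4. Apply $P$ to the variables $(w_i,y_i\circ\sigma_{uw_i})$, where $(y\circ\sigma)^r=y^{\sigma(r)}$.

Replacing every vertex of $W$ by many copies preserves the value of the game. So we may assume that the $w_i$ are distinct with probability at least $1-\epsilon$, and discard the other outcomes. The distribution of $(P,y_1,\dots,y_k)$ is a fixed finite table, which we round to rational numbers. These changes affect the value of every assignment by $O(\epsilon)$, and we ignore them below.

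*Completeness.* Suppose that $\psi$ has value at least $1-\eta$, and put $f(w,y)=y^{\psi(w)}$. With probability at least $1-k\eta-k\gamma$, the $k$ variables receive the values $x_1^{\psi(u)},\dots,x_k^{\psi(u)}$. By Lemma 4, the value of $f$ is at least $c(\lambda)-3\epsilon$.

*Soundness.* Suppose that an assignment $f$ has value greater than $s(\lambda)+4\epsilon$. Fix $u$, and consider the distribution of $f(w,y\circ\sigma_{uw})$, where $w$ is a random neighbor of $u$ and $y$ is uniform. Let $I_1,\dots,I_q$ be its $N$-partition. We define $g:\Omega^R\to\Delta_q$ by

$$g_a(y)=\Pr_w[f(w,y\circ\sigma_{uw})\in I_a],$$

and we put $h=T_{1-\gamma}g$. We call $u$ *good* if $g$ is $(D,\tau)$-regular.

Given $u$ and the outcome of Step 2, the values of the $k$ variables are independent, and the index $a_i$ of the cell containing the $i$-th value has distribution $h(x_i)$. Unless two indices are equal and odd, these values have the same order and ties as the values obtained from the labels $a_1,\dots,a_k$. For good $u$, the Cauchy–Schwarz inequality and Lemma 2 bound the probability of the exception by

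$$\sum_{i<j}\sum_{a\text{ odd}}\mathbb E\,h_a(x_i)h_a(x_j)\le k^2\sum_{a\text{ odd}}\|h_a\|_2^2\le k^2\big(N^{-\gamma/2}+q\zeta\big)\le2\epsilon .$$

Here we used $\mathbb Eg_a\le1/N$ for odd $a$, and $\sum_a\mathbb Eg_a=1$. By Lemma 5, the expected payoff conditioned on a good $u$ is at most $s(\lambda)+3\epsilon$. Hence $u$ is not good with probability greater than $\epsilon$.

For such a $u$, choose $r$ and $a$ with $\mathrm{Inf}_r^{\le D}(g_a)>\tau$, and set $\psi(u)=r$. By convexity,

$$\mathbb E_w\ \mathrm{Inf}^{\le D}_{\sigma_{uw}^{-1}(r)}\big(\mathbf 1[f(w,\cdot)\in I_a]\big)>\tau .$$

These influences are at most 1, so $\sigma_{uw}^{-1}(r)\in\mathcal L(f(w,\cdot))$ with probability at least $\tau/2$ over $w$. We choose $\psi(w)$ uniformly from $\mathcal L(f(w,\cdot))$ when this set is nonempty, and we choose all remaining labels arbitrarily. By Lemma 6, the expected value of $\psi$ is at least $\epsilon\tau/(2b(D,\tau))>\eta$. ◀

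## 4 Approximability of Max-PA

Our main result on Max-PA is the following theorem, where $\alpha_{\rm PA}$ is defined in (1).

▶ **Theorem 7.** *For every $\epsilon>0$, Max-PA has a polynomial-time $(\alpha_{\rm PA}-\epsilon)$-approximation algorithm. Assuming the UGC, $(\alpha_{\rm PA}+\epsilon)$-approximation is NP-hard, even with $(<)$-constraints and $(=)$-constraints only. Moreover, $0.468<\alpha_{\rm PA}<0.475$.*

We prove it in Sections 4.1–4.3. We then treat nearly satisfiable instances and fragments of the point algebra.

### 4.1 Matching Algorithm and Hardness

By the Hermite expansion, every $K\in\mathcal K$ has the form $K(\rho)=\sum_{j\ge0}c_j\rho^j$, with $c_j\ge0$ and $\sum_jc_j=1$. Thus $K$ is continuous, nondecreasing and convex on $[0,1]$, and

$$1-K(\rho)\ge(1-K(0))(1-\rho).\tag{4}$$

For a single partition whose parts have Gaussian measures $p_a$, we have $K(0)=\sum_ap_a^2$.

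The algorithm follows the scheme of [10]. We solve (2), draw a partition from the mixture defining $K$, and cluster the variables according to the part containing $\mathbf Gz_v$. We then order the clusters uniformly at random. For a constraint whose two vectors have inner product $\rho\in[0,1]$, we have the following.

| Constraint | $=$ | $<$ | $\ne$ | $\le$ |
|---|---|---|---|---|
| Upper bound on the SDP contribution | $\rho$ | $1-\rho$ | $1-\rho$ | $1$ |
| Probability of being satisfied | $K(\rho)$ | $\frac{1-K(\rho)}2$ | $1-K(\rho)$ | $\frac{1+K(\rho)}2$ |

By (4), the approximation ratio is at least the minimum in (1). This proves the algorithmic part of Theorem 7.

For hardness, let $w\ge0$ and let $\nu$ be a measure on $[0,1]$ of total mass $1-w$. We define a profile $\lambda_{w,\nu}$. With probability $w$, it chooses $(<)$ and the point mass on $(1,2)$. Otherwise it chooses $(=)$ and the distribution with mass $\rho$ on $(1,1)$ and mass $1-\rho$ on $(1,2)$, where $\rho$ is weighted by $\nu$. Then $c(\lambda_{w,\nu})=w+\int\rho\,d\nu$.

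▶ **Lemma 8.** *We have $s(\lambda_{w,\nu})\le\sup_{K\in\mathcal K}\left\{w\frac{1-K(0)}2+\int K\,d\nu\right\}$.*

**Proof.** For a rounding function $F$, the probability of a tie at correlation $\rho$ is $K_F(\rho)=\sum_{a\text{ even}}\mathbb EF_a(G_1)F_a(G_2)$. At correlation zero, the two values are independent and identically distributed. Hence

$$\mathrm{val}_F(\lambda_{w,\nu})=w\,\frac{1-K_F(0)}2+\int K_F\,d\nu .$$

We use one additional Gaussian coordinate to sample the label. This gives a partition $(A_a)$ of $\mathbb R^{d+1}$ such that $F_a$ is the conditional expectation of $\mathbf 1_{A_a}$ given the first $d$ coordinates. Conditioning only deletes Hermite coefficients. So, for $\rho\ge0$, the noise stability of $\mathbf 1_{A_a}$ is at least that of $F_a$, with equality at $\rho=0$.

Now split the odd parts into finitely many pieces of measure at most $\zeta$. The resulting partition satisfies $K\ge K_F$ and $K(0)\le K_F(0)+\zeta$. Letting $\zeta\to0$ proves the lemma. ◀

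Fix $\beta>\alpha_{\rm PA}$. To each $K\in\mathcal K$ we associate a continuous function $\phi_K$ on the disjoint union $\{\star\}\cup[0,1]$:

$$\phi_K(\star)=\frac{1-K(0)}2-\beta,\qquad\phi_K(\rho)=K(\rho)-\beta\rho .$$

These functions form a convex set. By (1), this set is disjoint from the open cone of strictly positive continuous functions. The Hahn–Banach and Riesz theorems give a probability measure $(w,\nu)$ on $\{\star\}\cup[0,1]$ under which every $\phi_K$ has nonpositive mean.

By Lemma 8, $s(\lambda_{w,\nu})\le\beta\,c(\lambda_{w,\nu})$. Also $c(\lambda_{w,\nu})>0$: otherwise all the mass would be at $\rho=0$, and $\phi_K$ would have mean 1 for $K\equiv1$. Theorem 1 now shows that every ratio above $\beta$ is NP-hard to achieve assuming the UGC. This proves the hardness part of Theorem 7.

### 4.2 Lower Bound on the Threshold

We use the Frieze–Jerrum partition [5], which divides $\mathbb R^q$ according to the largest coordinate. We denote its function by $K_q$. Let $\mathrm{He}_j$ be the monic Hermite polynomials, and put

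$$h_j=\int_{-\infty}^\infty\mathrm{He}_j(x)\,q\,\varphi(x)\Phi(x)^{q-1}\,dx .$$

The coefficients of $K_q$ are studied in [5, 6]. We derive the ones that we need.

▶ **Lemma 9.** *For $q\ge4$, the first four coefficients of $K_q$ are*

$$c_0=\frac1q,\qquad c_1=\frac{h_1^2}{q-1},\qquad c_2=\frac{q\,h_2^2}{2(q-1)(q-2)},$$

$$c_3=\frac1{6q(q-1)}\left((q+3)h_3^2+3(h_1+h_3)^2+\frac{(6q-9)(h_1+2h_3)^2}{(q-2)(q-3)}\right).$$

*The formulas for $c_0$ and $c_1$ also hold for $q=3$.*

**Proof.** Let $X$ be a standard Gaussian vector in $\mathbb R^q$, and let $A$ be the event that $X_1$ is its largest coordinate. For a multi-index $n$, put $e(n)=q\,\mathbb E[\mathbf 1_A\prod_i\mathrm{He}_{n_i}(X_i)]$. Then

$$c_j=\sum_{|n|=j}\frac{e(n)^2}{q\,n_1!\cdots n_q!}.$$

The number $e(n)$ is symmetric in $n_2,\dots,n_q$. We write it as $e(n_1;n_2,\dots)$ and omit zeros after the semicolon. Thus $e(j)=h_j$. We use three identities.

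- The set $A$ is invariant under translation along $(1,\dots,1)$. By Gaussian integration by parts, the values of $e$ at the $q$ indices obtained by increasing one entry of a given $n$ by one sum to zero.
- Splitting $\mathbb E\,\mathrm{He}_j(X_1)=0$ according to the largest coordinate gives $e(j)+(q-1)e(0;j)=0$ for $j\ge1$.
- Since $A$ is a cone and $\mathbb E\|X\|^3=(q+1)\mathbb E\|X\|$, we have $\mathbb E[\mathbf 1_AX_1(\|X\|^2-q-1)]=0$. That is, $e(3)+(q-1)e(1;2)+e(1)=0$.

Solving them gives

$$e(0;j)=e(j-1;1)=-\frac{h_j}{q-1},\qquad e(1;2)=-\frac{h_1+h_3}{q-1},\qquad e(0;1,1)=\frac{2h_2}{(q-1)(q-2)},$$

$$e(1;1,1)=e(0;2,1)=\frac{h_1+2h_3}{(q-1)(q-2)},\qquad e(0;1,1,1)=-\frac{3(h_1+2h_3)}{(q-1)(q-2)(q-3)}.$$

Summing the squares proves the lemma. ◀

The values of $h_1$ and $h_2$ follow from the tables in [20]. Numerical integration gives $h_3\approx1.668$ for $q=15$ and $h_3\approx1.848$ for $q=16$. Rounding down, we obtain the following lower bounds.

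| $q$ | $h_1$ | $h_2$ | $h_3$ | $c_1$ | $c_2$ | $c_3$ |
|---|---|---|---|---|---|---|
| 15 | 1.7359 | 2.3144 | 1.66 | 0.21523 | 0.22073 | 0.0773 |
| 16 | 1.7659 | 2.4137 | 1.84 | 0.20789 | 0.22194 | 0.0816 |

We take $K=\frac13K_{15}+\frac23K_{16}$. Then $K(0)=\frac{23}{360}$, and $\frac{1-K(0)}2=\frac{337}{720}>0.468$. Using $\rho^2\ge0.92\rho-0.2116$ and the inequality of arithmetic and geometric means, we get

$$\begin{aligned}\frac{K(\rho)}\rho&\ge\frac{23}{360\rho}+0.21033+0.22153\rho+0.0801\rho^2\\&\ge\frac{23}{360\rho}+0.19338+0.29522\rho\\&\ge0.19338+2\sqrt{\tfrac{23}{360}\cdot0.29522}\ >\ 0.46804 .\end{aligned}$$

Therefore $\alpha_{\rm PA}>0.468$. The corresponding algorithm uses at most 16 values.

### 4.3 Upper Bound on the Threshold

Fix $\rho=5/13$, so that $\sqrt{(1-\rho)/(1+\rho)}=2/3$. For $p=\bar\Phi(t)$, let $\Lambda(p)$ be the probability that two $\rho$-correlated standard Gaussian variables both exceed $t$. Borell's inequality [3] states that two $\rho$-correlated standard Gaussian vectors both lie in a given set of measure $p$ with probability at most $\Lambda(p)$.

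▶ **Lemma 10.** *For all $p\in(0,1]$, we have $\Lambda(p)\le0.0825\,p+2p^2$.*

**Proof.** The claim is trivial for $p\ge1/2$. Differentiation gives $\Lambda'(p)=2\bar\Phi(2t/3)$ and $\Lambda''(p)=\frac43e^{5t^2/18}$. Thus $\Lambda'$ is concave on $(0,1/2]$, and so is

$$J(p)=\frac{\Lambda(p)}p=\int_0^1\Lambda'(up)\,du .$$

We bound $J$ by its tangent at $p_0=\bar\Phi(t_0)$, where $t_0=1.725$. We have $p_0\in[0.04226,0.04227]$ and $\Lambda'(p_0)=2\bar\Phi(1.15)\in[0.25014,0.25016]$. The Hermite expansion of a half-line gives

$$\Lambda(p_0)=p_0^2+\varphi(t_0)^2\sum_{j\ge1}\frac{\mathrm{He}_{j-1}(t_0)^2}{j!}\rho^j .$$

Here $\varphi(t_0)^2=0.008119\ldots$, and the first nine terms of the sum add up to $0.6448\ldots$. By Parseval's identity, the remaining terms contribute at most $\rho^{10}p_0<8\cdot10^{-5}p_0$ to $\Lambda(p_0)$. Hence $J(p_0)\in[0.1661,0.1663]$.

The tangent has slope $(\Lambda'(p_0)-J(p_0))/p_0<2$. Its value at zero is $2J(p_0)-\Lambda'(p_0)<0.0825$. ◀

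Summing over the parts and averaging over partitions, we obtain $K(5/13)\le0.0825+2K(0)$ for every $K\in\mathcal K$. If the minimum in (1) equals $\alpha$, then $K(5/13)\ge5\alpha/13$ and $K(0)\le1-2\alpha$. It follows that

$$\alpha\le\frac{13\cdot2.0825}{57}<0.47496 .$$

This completes the proof of Theorem 7.

### 4.4 Nearly Satisfiable Instances

▶ **Theorem 11.** *Let $\epsilon>0$ be a sufficiently small constant. Given an instance of Max-PA with $\mathrm{OPT}\ge1-\epsilon$, we can find in polynomial time an assignment of expected value at least $\frac12-2\epsilon\ln\frac1\epsilon$. Assuming the UGC, it is NP-hard to distinguish $\mathrm{OPT}\ge1-\epsilon$ from $\mathrm{OPT}\le\frac12-\frac1{25}\epsilon\ln\frac1\epsilon$.*

**Proof.** We run the algorithm of Section 4.1 with $K_q$, where $q=\lceil1/\epsilon\rceil$. Consider two SDP vectors at angle $\theta\in[0,\pi/2]$, and project the $q$ rows of $\mathbf G$ onto a plane containing them. The two vectors are separated only if the arc between them contains an outer normal of an edge of the convex hull of the projected points.

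The convex hull of $q$ independent standard Gaussian points in the plane has $(2+o(1))\sqrt{2\pi\ln q}$ edges in expectation [19]. By rotation invariance, $1-K_q(\cos\theta)\le\theta\sqrt{\ln q}$ for large $q$. Since $y\le(1+y^2)/2$ and $\theta^2\le\frac{\pi^2}4(1-\cos\theta)$, we obtain

$$K_q(\rho)\ge\frac12-\frac{\pi^2}8(1-\rho)\ln q .$$

Together with (4), this shows that a constraint of any of the four forms with $P(\mu)=1-x$ is satisfied with probability at least $\frac12-\frac1{2q}-\frac{\pi^2}8x\ln q$. We can solve the SDP so that the weighted average of $x$ is at most $1.1\epsilon$. The first claim follows.

For hardness, put $t=\ln(1/\epsilon)$, $x=4/t$ and $u=\epsilon t/8$. Let $\lambda=\lambda_{1-u,\nu}$, where $\nu$ has mass $u$ at $\rho=1-x$. Then $c(\lambda)=1-\epsilon/2$. For a partition with measures $p_a$, hypercontractivity gives $K(1-x)\le\sum_ap_a^{1+x/2}$. Therefore

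$$(1-u)\frac{1-K(0)}2+uK(1-x)\le\frac{1-u}2+\sum_ap_a\left(u\,p_a^{x/2}-\frac{1-u}2\,p_a\right).\tag{5}$$

The expression in parentheses is nonpositive when $p_a\ge4u$. Otherwise it is at most $u(4u)^{x/2}$. As $\epsilon\to0$, we have $(4u)^{x/2}\to e^{-2}<1/6$. Thus (5) is at most $\frac12-\frac u3=\frac12-\frac{\epsilon t}{24}$ for small $\epsilon$. The second claim follows from Lemma 8 and Theorem 1. ◀

The bound on (5) also gives $\alpha_{\rm PA}\le(\frac12-\frac{\epsilon t}{24})/(1-\frac\epsilon2)$, which is less than $1/2$ for small $\epsilon$. So the separation from Maximum Acyclic Subgraph does not depend on any numerical integration.

### 4.5 Fragments of the Point Algebra

The nonempty subsets of $\{=,\le\}$ and the language $\{\ne\}$ are always satisfiable. The language $\{=,\ne\}$ is Correlation Clustering, which is treated in [6]. The next corollary covers the other ten fragments.

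▶ **Corollary 12.** *Let $\Gamma\subseteq\{<,\le,\ne,=\}$. Assuming the UGC, the threshold of Max-CSP($\Gamma$) is*

- *$\alpha_{\rm PA}$, if $\Gamma$ contains both $(<)$ and $(=)$;*
- *$1/2$, if $\Gamma$ contains $(<)$ but not $(=)$;*
- *$2/3$, if $\Gamma$ contains $(\le)$ and $(\ne)$ but not $(<)$.*

**Proof.** The first case is Theorem 7. The second case is known: a random order achieves $1/2$, and hardness follows from [8].

For the third case, we round with $K_3$. Here $h_1=\frac3{2\sqrt\pi}$, so $K_3(\rho)\ge\frac13+\frac{9\rho}{8\pi}\ge\frac23\rho$. We also have $1-K_3(\rho)\ge\frac23(1-\rho)$ by (4), and $\frac{1+K_3(\rho)}2\ge\frac23$.

For hardness, let $\lambda$ choose $(\le)$ with probability $2/3$ and $(\ne)$ with probability $1/3$, always with the point mass on $(1,2)$. Then $c(\lambda)=1$. Every rounding function produces two independent and identically distributed values. If they are tied with probability $p$, the expected payoff is $\frac23\cdot\frac{1+p}2+\frac13(1-p)=\frac23$. Theorem 1 applies. ◀

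## 5 Approximability of General Temporal CSPs

We now show that tie probabilities suffice for every temporal language. Define

$$\alpha(\Gamma)=\inf_{\lambda:\ c(\lambda)>0}\frac{s(\lambda)}{c(\lambda)} .$$

▶ **Theorem 13.** *For every temporal language $\Gamma$ and every $\epsilon>0$, rounding the SDP (2) gives a polynomial-time $(\alpha(\Gamma)-\epsilon)$-approximation algorithm for Max-CSP($\Gamma$). Assuming the UGC, $(\alpha(\Gamma)+\epsilon)$-approximation is NP-hard.*

**Proof.** Hardness follows by applying Theorem 1 to a profile that nearly attains the infimum.

For the algorithm, assigning independent uniform values from $[k]$ shows that every instance has $\mathrm{OPT}\ge c_*$, where $c_*=k^{-k}\min_{P\in\Gamma}\max P>0$. The set of profiles with $c(\lambda)\ge c_*/2$ is weakly compact. By the definition of $\alpha(\Gamma)$, it is covered by the open sets

$$\{\lambda:\mathrm{val}_F(\lambda)>(\alpha(\Gamma)-\epsilon/2)\,c(\lambda)\},$$

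where $F$ ranges over rational step functions. We fix a finite subcover, which depends only on $\Gamma$ and $\epsilon$.

Given an instance, we find a solution of (2) with value at least $(1-\epsilon/2)\mathrm{OPT}$. We round it with each function in the subcover and return the best assignment. Its expected value is at least $(\alpha(\Gamma)-\epsilon)\mathrm{OPT}$. ◀

When a payoff can be fully satisfied without ties, even the SDP is unnecessary.

▶ **Corollary 14.** *Suppose that a payoff $P$ takes the value 1 on some tuple of distinct numbers. Assuming the UGC, the threshold of Max-CSP($\{P\}$) is*

$$\sup_\nu\ \mathbb E\,P(X_1,\dots,X_k),$$

*where $\nu$ ranges over distributions on $\mathbb R$ and the $X_i$ are independent samples from $\nu$. The hardness holds on $(1-\epsilon)$-satisfiable instances, for every $\epsilon>0$.*

**Proof.** Independent samples from $\nu$ achieve the displayed expectation on every instance. Replacing $\nu$ by the labels of its $N$-partition changes the expectation by at most $k^2/N$, so the sampling can be done efficiently with arbitrarily small loss.

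Conversely, let $\lambda$ be concentrated on $(P,\mu)$, where $\mu$ is the point mass on a tuple of distinct ranks with payoff 1. Then $c(\lambda)=1$ and $\Sigma^\mu=I$. Every rounding function therefore produces independent and identically distributed values, and Theorem 1 applies. ◀

If we extend an ordering predicate to tuples with ties by breaking the ties uniformly at random, then every $\nu$ has the value of a random order. In this case Corollary 14 is the theorem of [7].

For other payoffs, ties can help even though the constraint never requires them. Consider $(x<y\le z)$. Given $y$, the constraint holds with probability $a(1-a)$, where $a=\nu((-\infty,y))$. If we generate $y$ as the $u$-quantile of $\nu$ for a uniform $u\in(0,1)$, then $a\le u$. Hence the supremum is at most

$$\int_0^1\max_{0\le a\le u}a(1-a)\,du=\frac1{12}+\frac18=\frac5{24}.$$

Equality holds when half of the mass of $\nu$ is continuous and the other half is a single point above it. Thus, assuming the UGC, the threshold is exactly $5/24$, whereas a random order achieves $1/6$. An optimal algorithm orders a random half of the variables at random and ties all the others at the end.
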